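\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
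\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Spectral Equivalents of Deep Neural Kernels:\\ A Short Proof by Concentration of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate kernel (CK) and neural tangent kernel (NTK) of a deep network are defined by nested Gaussian integrals. Gu et al.\ showed that, on high-dimensional Gaussian mixture data, each kernel matrix is close in spectral norm to a combination of the data Gram matrix, the identity, and an explicit low-rank matrix. Their proof combines long expansions of the activations with spectral estimates quoted from the kernel random matrix literature.
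In this paper, we give a short, self-contained proof. Differentiating the Gaussian density reduces each layer to a formula with four terms. The one delicate spectral estimate, on the entry-wise square of the Gram matrix, follows from scalar Gaussian concentration after a truncation. No moment method, decoupling, or matrix Khintchine inequality is used.
The argument needs no smoothness of the activations for the CK, and applies unchanged to mixtures of concentrated random vectors.
\end{abstract}

\section{Introduction}

The behavior of a very wide neural network is largely governed by two kernels, the conjugate kernel (CK) and the neural tangent kernel (NTK) \cite{jacot}. It is therefore useful to know when two networks have nearly the same kernel matrices. Gu et al.\ \cite{gu} answered this question for $n$ Gaussian mixture samples whose dimension $p$ is comparable to $n$. Their main theorem states that, up to a vanishing error in spectral norm, the CK matrix of any layer depends on the activations only through four numbers. A companion theorem treats the NTK. Matching these numbers is the basis of their compression method.

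The proof in \cite{gu} has two costly parts. The first is an entry-wise expansion. A correlated Gaussian pair is orthogonalized, the resulting square roots and quotients are expanded, the activation is expanded in turn, and the products are sorted by size. This takes several pages and is repeated for the NTK. The second is the spectral norm approximation of the matrix with off-diagonal entries $(\x_i^\T\x_j)^2$. These entries fluctuate at scale $1/p$, so entry-wise bounds cannot give a vanishing error, and the estimate is quoted from \cite{cbg,kammoun}.

In this paper, we replace both parts. For the first, the parameters of a layer enter only through a Gaussian density, whose derivatives are given by Price's classical identity. For the second, all off-diagonal inner products are small, and \emph{the square function has a small Lipschitz constant near zero}. After a truncation, the whole matrix is thus a function of the data with a vanishing Lipschitz constant. The net argument that bounds the norm of the data matrix then shows that this matrix is close to its mean.

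\subsection{Our contributions}

\begin{enumerate}
\item We prove the main theorem of \cite{gu} (Theorem~\ref{theo:CK} below) using only calculus, scalar Gaussian concentration, and nets of the sphere. The estimate on the entry-wise square is proved here, in two paragraphs. Discontinuous activations, such as the quantized ones of \cite{gu}, need no separate treatment.
\item We deduce the NTK result (Theorem~\ref{theo:NTK}) with one more multiplication.
\item Since the data enter only through concentration and two moments, the proof also gives an extension to concentrated random vectors (Corollary~\ref{coro:conc}), of the kind conjectured in \cite{gu}.
\end{enumerate}

\subsection{Related work}

\textbf{Spectral equivalents of neural kernels.}
The single-layer case is treated in \cite{liao18,ali}, and deep equilibrium models in \cite{ling}. The survey \cite{liaomahoney} gives a deep version for isotropic data, and also quotes the estimate on the entry-wise square. For one class of data, \cite{sahraee} obtains convergence in probability for kernels assumed to be smooth functions of the norms and the inner product. Taylor and Hermite expansions of the expected CK for nearly orthonormal inputs appear in \cite{fanwang,wangzhu}. We keep from \cite{gu} the plan of an entry-wise induction over the layers: our Lemma~\ref{lem:entries} is a reduced form of their Lemma~1, with a different proof. The identity behind that proof is due to Plackett and Price \cite{plackett,price}. Its first-order case is familiar in the study of signal propagation \cite{poole}.

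\medskip\noindent
\textbf{Kernel random matrices.}
The entry-wise Taylor method goes back to El Karoui \cite{elkaroui}, who controlled the quadratic term by a case analysis of the trace of a fourth power. It was developed for mixtures in \cite{cbg,kammoun}. The simplest alternative we know is that of Kaushik, Romberg and Muthukumar \cite{kaushik}. They bound expected norms for i.i.d.\ data by combining decoupling for U-statistics, the non-commutative Khintchine inequality, and an estimate on an auxiliary correlation matrix. Their method reaches polynomial regimes that we do not consider. In the proportional regime, our argument removes all three steps and gives almost sure bounds directly.

\medskip\noindent
\textbf{Concentration of measure.}
The closest work in method is that of Amini and Razaee \cite{amini} on Lipschitz kernels. For our data and a kernel with Lipschitz constant $\eps$, their bound is of order $\eps\sqrt n$, which does not vanish at the relevant scale $\eps\approx p^{-1/2}$. We save the factor $\sqrt n$ because $\X\mapsto\X^\T\X$ is Lipschitz on a spectral norm ball. Such bounds on products, and the passage from Lipschitz concentration to spectral norms, belong to the framework of Louart and Couillet \cite{louart}. Kernel and Gram matrices of concentrated data are studied in \cite{seddik19,seddik20}.

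\subsection{Notations and organization of the paper}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entry-wise product. Lipschitz constants on matrix spaces always refer to $\|\cdot\|_F$. Throughout, $\xi\sim\NN(0,1)$, and $\varphi_\tau$ is the density of $\tau\xi$. Constants in $O(\cdot)$ are deterministic and independent of $n$, $p$ and the sample indices.

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Fix a number of classes $K$ and a depth $L$. The data matrix $\X=[\x_1,\ldots,\x_n]\in\RR^{p\times n}$ has independent columns. The class $\mathcal C_a$ contains $n_a$ of them, and
\begin{equation}\label{eq:GMM}
\x_i\sim\NN(\bmu_a/\sqrt p,\ \bC_a/p)\qquad\text{for }\x_i\in\mathcal C_a .
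\end{equation}
Put $\bC^\circ=\sum_a\frac{n_a}{n}\bC_a$, $\bC_a^\circ=\bC_a-\bC^\circ$ and $\tau_0=\sqrt{\tr\bC^\circ/p}$.

\begin{Assumption}[Growth rates]\label{ass:data}
As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $\tau_0$ has a limit in $(0,\infty)$. For every class, $\|\bmu_a\|=O(1)$, $\|\bC_a\|=O(1)$ and $\tr\bC_a^\circ=O(\sqrt p)$.
\end{Assumption}

Given activations $\sigma_1,\ldots,\sigma_L$, the CK and NTK matrices are defined by $\K_{\CK,0}=\K_{\NTK,0}=\X^\T\X$ and
\begin{align}
[\K_{\CK,\ell}]_{ij}&=\EE[\sigma_\ell(u)\sigma_\ell(v)],\qquad
(u,v)\sim\NN\left(\mathbf 0,\begin{bmatrix}[\K_{\CK,\ell-1}]_{ii}&[\K_{\CK,\ell-1}]_{ij}\\ [\K_{\CK,\ell-1}]_{ij}&[\K_{\CK,\ell-1}]_{jj}\end{bmatrix}\right),\label{eq:CK}\\
[\K_{\NTK,\ell}]_{ij}&=[\K_{\CK,\ell}]_{ij}+[\K_{\NTK,\ell-1}]_{ij}\,\EE[\sigma'_\ell(u)\sigma'_\ell(v)],\label{eq:NTK}
\end{align}
where the expectations are over $(u,v)$ only. Set $\tau_\ell=\sqrt{\EE[\sigma_\ell^2(\tau_{\ell-1}\xi)]}$.

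\begin{Assumption}[Centered, square-integrable activations]\label{ass:act}
Each $\sigma_\ell$ is measurable, $\EE[\sigma_\ell(\tau_{\ell-1}\xi)]=0$, and $\EE[\sigma_\ell^2(s_\ell\xi)]<\infty$ for some fixed $s_\ell>\lim\tau_{\ell-1}$. Apart from the additive constant that centers it, $\sigma_\ell$ does not depend on $p$.
\end{Assumption}

By induction and dominated convergence, the centering constants and the $\tau_\ell$ do converge. The integrability condition says that $r\mapsto\EE[\sigma_\ell^2(r\xi)]$ is finite near $\lim\tau_{\ell-1}$. This is implicit in \cite{gu}, where that function is Taylor-expanded. It holds for every polynomially bounded activation.

As in \cite{gu}, Gaussian means of derivatives are understood through integration by parts:
\begin{equation}\label{eq:weak}
\EE[f^{(k)}(\tau\xi)]\equiv(-1)^k\int f(u)\,\varphi_\tau^{(k)}(u)\,du .
\end{equation}
The integral is finite for every $k$ once $\EE|f(s\xi)|<\infty$ for some $s>\tau>0$. We therefore need no separate assumption on the first four derivatives.

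\section{Main results}
\label{sec:main}

Let $\J\in\{0,1\}^{n\times K}$ be the class membership matrix, and define
\[
\bpsi=\big\{\|\x_i-\EE\x_i\|^2-\EE\|\x_i-\EE\x_i\|^2\big\}_{i=1}^n,\quad
\bt=\Big\{\frac{\tr\bC_a^\circ}{\sqrt p}\Big\}_{a=1}^K,\quad
\bT=\Big\{\frac{\tr\bC_a\bC_b}{p}\Big\}_{a,b=1}^K .
\]
Write $\V=[\J/\sqrt p,\ \bpsi]$ and $m_{\ell,k}=\EE[\sigma_\ell^{(k)}(\tau_{\ell-1}\xi)]$.

\begin{Theorem}[Spectral equivalent of the CK; {\cite[Theorem~1]{gu}}]\label{theo:CK}
Under Assumptions~\ref{ass:data} and~\ref{ass:act}, let $\alpha_{0,1}=\alpha_{0,4}=1$, $\alpha_{0,2}=\alpha_{0,3}=0$, and
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_{\ell,1}&=m_{\ell,1}^2\alpha_{\ell-1,1},&
\alpha_{\ell,2}&=m_{\ell,1}^2\alpha_{\ell-1,2}+\tfrac14m_{\ell,2}^2\alpha_{\ell-1,4}^2,\\
\alpha_{\ell,3}&=m_{\ell,1}^2\alpha_{\ell-1,3}+\tfrac12m_{\ell,2}^2\alpha_{\ell-1,1}^2,\quad&
\alpha_{\ell,4}&=\tfrac12\EE[(\sigma_\ell^2)''(\tau_{\ell-1}\xi)]\,\alpha_{\ell-1,4}.
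\end{aligned}
\end{equation}
Set $\alpha_{\ell,0}=\tau_\ell^2-\tau_0^2\alpha_{\ell,1}$ and
\begin{equation}\label{eq:equiv}
\tilde\K_{\CK,\ell}=\alpha_{\ell,1}\X^\T\X+\V\A_\ell\V^\T+\alpha_{\ell,0}\I_n,\qquad
\A_\ell=\begin{bmatrix}\alpha_{\ell,2}\bt\bt^\T+\alpha_{\ell,3}\bT&\alpha_{\ell,2}\bt\\ \alpha_{\ell,2}\bt^\T&\alpha_{\ell,2}\end{bmatrix}.
\end{equation}
Then, for $0\le\ell\le L$, the numbers $\alpha_{\ell,0},\ldots,\alpha_{\ell,3}$ are non-negative and, almost surely as $n\to\infty$,
\[
\|\K_{\CK,\ell}-\tilde\K_{\CK,\ell}\|=O(p^{-1/2}\log^3p)\to0 .
\]
\end{Theorem}

For smooth activations, $\frac12(\sigma_\ell^2)''=(\sigma_\ell')^2+\sigma_\ell\sigma_\ell''$, which gives the form of $\alpha_{\ell,4}$ printed in \cite{gu}. The statement there asserts convergence without a rate.

\begin{Remark}[On the role of the weights]\normalfont
Gu et al.\ introduce the CK as an expectation over i.i.d.\ weights with mean zero, variance one and finite fourth moment, and identify it with the recursion \eqref{eq:CK}. Their proof takes \eqref{eq:CK} as the definition, and so do we. The law of the weights then plays no part.

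This reading is necessary, because the theorem can fail for the exact expectation over non-Gaussian weights. Take $\bmu_a=\mathbf 0$, $\bC_a=\I_p$, $\sigma_1(u)=u^2-1$, and $\w$ uniform on $\{\pm1\}^p$. The entries of $\w$ have fourth moment $1$ instead of $3$, so
\[
\big\{\EE_\w[\sigma_1(\w^\T\x_i)\sigma_1(\w^\T\x_j)]\big\}_{i,j}-\K_{\CK,1}=-2(\X\circ\X)^\T(\X\circ\X).
\]
This matrix has norm at least $\frac2p\|(\X\circ\X)^\T\mathbf 1_p\|^2=\frac2p\sum_i\|\x_i\|^4$, which tends to $2/c$.
\end{Remark}

The NTK has an equivalent of the same form.

\begin{Theorem}[Spectral equivalent of the NTK; {\cite[Theorem~2]{gu}}]\label{theo:NTK}
In the setting of Theorem~\ref{theo:CK}, suppose also that each $\sigma_\ell$ is locally absolutely continuous with $\EE[\sigma_\ell'(s_\ell\xi)^2]<\infty$, so that \eqref{eq:NTK} makes sense. Let $\kappa_0=\tau_0$, $\beta_{0,1}=1$, $\beta_{0,2}=\beta_{0,3}=0$, and
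\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_{\ell,k}&=\alpha_{\ell,k}+m_{\ell,1}^2\beta_{\ell-1,k}\qquad(k=1,2),\\
\beta_{\ell,3}&=\alpha_{\ell,3}+m_{\ell,1}^2\beta_{\ell-1,3}+m_{\ell,2}^2\alpha_{\ell-1,1}\beta_{\ell-1,1},\\
\kappa_\ell^2&=\tau_\ell^2+\dot\tau_\ell^2\kappa_{\ell-1}^2,\qquad \dot\tau_\ell^2=\EE[\sigma_\ell'(\tau_{\ell-1}\xi)^2].
\end{aligned}
\end{equation}
Set $\beta_{\ell,0}=\kappa_\ell^2-\tau_0^2\beta_{\ell,1}$. Then the conclusions of Theorem~\ref{theo:CK} hold for $\K_{\NTK,\ell}$, with $\beta_{\ell,k}$ in place of $\alpha_{\ell,k}$ for $0\le k\le3$.
\end{Theorem}

\begin{Remark}[On the diagonal coefficient]\normalfont
The statement in \cite{gu} omits the factor $\kappa_{\ell-1}^2$ in \eqref{eq:beta}, although its proof includes it. The factor is needed: identity activations give $\K_{\NTK,\ell}=(\ell+1)\X^\T\X$.
\end{Remark}

Gaussianity of the data is used only through the following property. There is a constant $C$ such that, for all $\lambda,r>0$ and every $\lambda$-Lipschitz $F:\RR^{p\times n}\to\RR$,
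\begin{equation}\label{eq:conc}
\PP\big(|F(\X)-\EE F(\X)|>\lambda r\big)\le Ce^{-pr^2/C}.
\end{equation}

\begin{Corollary}[Concentrated mixtures]\label{coro:conc}
Theorems~\ref{theo:CK} and~\ref{theo:NTK} remain true for any $\X$ that satisfies \eqref{eq:conc} and has independent columns with the means and covariances in \eqref{eq:GMM}. In particular, one may take $\sqrt p\,\x_i=\Phi_a(\z_i)$ for $\x_i\in\mathcal C_a$, with independent standard Gaussian vectors $\z_i$ and $O(1)$-Lipschitz maps $\Phi_a$, provided that Assumption~\ref{ass:data} holds.
\end{Corollary}

\section{Conclusion and perspectives}
\label{sec:conclusion}

The spectral equivalents of \cite{gu} follow from two elementary facts. A Gaussian density depends smoothly on its covariance, and a matrix with a small Lipschitz constant in the data is close to its mean. Our constants depend on $L$, and we do not treat growing depth. It would also be of interest to determine, for general activations and depth, the correction caused by non-Gaussian weights in the first layer.

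\appendix

\section{Proofs of theorems and auxiliary results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{theo:CK}}

\subsubsection{Setup and notations}
\label{sec:setup}

We may assume that every $\tau_\ell$ has a positive limit. Otherwise, at the first layer where this fails, $\sigma_\ell=0$ almost everywhere. Centering forces the later activations to vanish at $0$, so all kernels and coefficients are zero from that layer on.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(p^{-k})$ for every $k$. By the Borel--Cantelli lemma, it then holds almost surely for all large $n$. Put
\[
\eps=\frac{\log p}{\sqrt p},\qquad g_{ij}=\x_i^\T\x_j,\qquad \bG=\{g_{ij}1_{i\ne j}\}_{i,j=1}^n,\qquad \veta=\frac{\J\bt}{\sqrt p}+\bpsi .
\]
In this notation, $\V\A_\ell\V^\T=\alpha_{\ell,2}\veta\veta^\T+\alpha_{\ell,3}\J\bT\J^\T/p$. We use two lemmas, both proved below. The first concerns only the data, and the second is deterministic.

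\begin{Lemma}[Estimates on the data]\label{lem:data}
With overwhelming probability, for all $i\ne j$,
\begin{equation}\label{eq:good}
\|\X\|=O(1),\qquad g_{ij}=O(\eps),\qquad \eta_i=O(\eps),\qquad \|\x_i\|^2=\tau_0^2+\eta_i+O(\eps^2),
\end{equation}
and
\begin{equation}\label{eq:square}
\|\bG\circ\bG-\J\bT\J^\T/p\|=O(\eps).
\end{equation}
\end{Lemma}

\begin{Lemma}[Entries of the CK]\label{lem:entries}
If \eqref{eq:good} holds and $p$ is large, there are scalars $\gamma_\ell=O(1)$ such that, for $0\le\ell\le L$ and all $i\ne j$,
\begin{align}
[\K_{\CK,\ell}]_{ii}&=\tau_\ell^2+\alpha_{\ell,4}\eta_i+O(\eps^2),\label{eq:diag}\\
[\K_{\CK,\ell}]_{ij}&=\alpha_{\ell,1}g_{ij}+\alpha_{\ell,2}\eta_i\eta_j+\alpha_{\ell,3}g_{ij}^2+\gamma_\ell\,g_{ij}(\eta_i+\eta_j)+O(\eps^3).\label{eq:off}
\end{align}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{theo:CK}]
Work on the event of Lemma~\ref{lem:data} and let $\D=\diag(\veta)$. Lemma~\ref{lem:entries} gives
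\begin{equation}\label{eq:assemble}
\K_{\CK,\ell}=\tau_\ell^2\I_n+\alpha_{\ell,1}\bG+\alpha_{\ell,2}\veta\veta^\T+\alpha_{\ell,3}\,\bG\circ\bG+\gamma_\ell(\D\bG+\bG\D)+\boldsymbol\Delta,
\end{equation}
where the entries of $\boldsymbol\Delta$ are $O(\eps)$ on the diagonal and $O(\eps^3)$ elsewhere. Hence $\|\boldsymbol\Delta\|=O(\eps+n\eps^3)=O(p^{-1/2}\log^3p)$. By \eqref{eq:good}, $\bG$ is within $O(\eps)$ of $\X^\T\X-\tau_0^2\I_n$ in spectral norm. In particular $\|\bG\|=O(1)$, so $\|\D\bG+\bG\D\|=O(\eps)$. Substituting these estimates and \eqref{eq:square} into \eqref{eq:assemble} gives $\tilde\K_{\CK,\ell}$, with the stated error.

The signs of $\alpha_{\ell,1},\alpha_{\ell,2},\alpha_{\ell,3}$ are clear from \eqref{eq:alpha}. By Cauchy--Schwarz, $\tau_{\ell-1}^2m_{\ell,1}^2=\EE[\xi\sigma_\ell(\tau_{\ell-1}\xi)]^2\le\tau_\ell^2$. Thus $\alpha_{\ell,0}\ge m_{\ell,1}^2\alpha_{\ell-1,0}$, and $\alpha_{0,0}=0$.
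\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:data}}

The Gaussian concentration inequality \cite[Theorem~5.6]{blm} states that a $1$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $r$ with probability at most $2e^{-r^2/2}$. Since $\x_i=(\bmu_a+\bC_a^{1/2}\z_i)/\sqrt p$ with independent standard Gaussian $\z_i$ and $\|\bC_a\|=O(1)$, this gives \eqref{eq:conc}.

Let $\Y$ be a matrix with at most $N=\max(n,p)$ rows and columns. We claim that
\begin{equation}\label{eq:net}
\text{if $\Y$ is a $\lambda$-Lipschitz function of $\X$, then }\ \|\Y-\EE\Y\|=O(\lambda)\ \text{ w.o.p.}
\end{equation}
Indeed, the two unit spheres have $\frac14$-nets of size at most $9^N$, and $\|\Y-\EE\Y\|$ is at most twice the maximum of $\mathbf u^\T(\Y-\EE\Y)\mathbf v$ over these nets \cite[Sections~4.2 and~4.4]{vershynin}. Each such form is $\lambda$-Lipschitz in $\X$. By \eqref{eq:conc}, the norm exceeds $2\lambda r$ with probability at most $81^NCe^{-pr^2/C}$, which is exponentially small for a large enough constant $r$.

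\paragraph{Norms and inner products.}
Since $\|\EE\X\|\le\|\EE\X\|_F=O(1)$, taking $\Y=\X$ in \eqref{eq:net} gives $\|\X\|\le R$ w.o.p., for some constant $R$. For $\x_i\in\mathcal C_a$, let $\y_i=\x_i-\bmu_a/\sqrt p$. By \eqref{eq:conc} with $r=\eps$ and a union bound, w.o.p.\ for all $i\ne j$,
\[
\big|\|\y_i\|-\EE\|\y_i\|\big|\le\eps,\qquad |\bmu_a^\T\y_i|\le\eps\|\bmu_a\|,\qquad |\x_j^\T\y_i|\le\eps\|\x_j\|.
\]
For the last bound we condition on $\x_j$, which is independent of $\y_i$. Let $\mathcal E$ be the event that these bounds and $\|\X\|\le R$ all hold.

We have $\EE\|\y_i\|^2=\tr\bC_a/p=O(1)$, and integrating \eqref{eq:conc} gives $\Var\|\y_i\|=O(1/p)$ and $\EE\|\x_i\|^4=O(1)$. So on $\mathcal E$,
\[
\psi_i=\|\y_i\|^2-(\EE\|\y_i\|)^2-\Var\|\y_i\|=O(\eps),\qquad \eta_i=\tr\bC_a^\circ/p+\psi_i=O(\eps).
\]
Also on $\mathcal E$, for large $p$,
\[
\|\x_i\|^2-\tau_0^2-\eta_i=\frac{2\bmu_a^\T\y_i}{\sqrt p}+\frac{\|\bmu_a\|^2}{p}=O(\eps^2),\qquad
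|g_{ij}|\le\Big(\frac{\|\bmu_a\|}{\sqrt p}+\eps\Big)\|\x_j\|\le 2R\eps\equiv\theta .
\]
This proves \eqref{eq:good}.

\paragraph{The entry-wise square: fluctuations.}
Let $\Pi$ be the nearest-point projection, for $\|\cdot\|_F$, onto the closed convex set $\{\A\in\RR^{p\times n}:\|\A\|\le R\}$. Define $\bH$ by
\[
H_{ij}=\min\big\{[\Pi(\X)^\T\Pi(\X)]_{ij}^2,\ \theta^2\big\}.
\]
The projection is $1$-Lipschitz. On its range, $\A\mapsto\A^\T\A$ is $2R$-Lipschitz, because $\A^\T\A-\B^\T\B=\A^\T(\A-\B)+(\A-\B)^\T\B$. The scalar map $u\mapsto\min\{u^2,\theta^2\}$ is $2\theta$-Lipschitz. Therefore $\bH$ is a $4R\theta$-Lipschitz function of $\X$, and \eqref{eq:net} gives $\|\bH-\EE\bH\|=O(\eps)$ w.o.p. On $\mathcal E$, the matrices $\bH$ and $\bG\circ\bG$ agree off the diagonal, so $\|\bH-\bG\circ\bG\|\le\theta^2$.

\paragraph{The entry-wise square: mean.}
Let $\x_i\in\mathcal C_a$ and $\x_j\in\mathcal C_b$ with $i\ne j$. We have $H_{ij}=g_{ij}^2$ on $\mathcal E$, and $\EE g_{ij}^4\le\EE\|\x_i\|^4\,\EE\|\x_j\|^4=O(1)$. By Cauchy--Schwarz and then independence,
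\begin{align*}
\EE H_{ij}=\EE g_{ij}^2+O\big(\PP(\mathcal E^c)^{1/2}\big)
&=p^{-2}\tr\big[(\bC_a+\bmu_a\bmu_a^\T)(\bC_b+\bmu_b\bmu_b^\T)\big]+O(p^{-2})\\
&=T_{ab}/p+O(p^{-2}).
\end{align*}
The entries of $\EE\bH-\J\bT\J^\T/p$ are thus $O(p^{-2})$ off the diagonal, and they are $O(\eps^2)$ on it. Its norm is $O(\eps^2)$, and \eqref{eq:square} follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:entries}}

We use Price's identity \cite{plackett,price} in the following form.

\begin{Lemma}[Expansion in the covariance]\label{lem:price}
Let $\tau$ converge to a point of $(0,s)$, and let $f,h$ satisfy $\EE|f(s\xi)|+\EE|h(s\xi)|=O(1)$. Let $(u,v)$ be a centered Gaussian pair with variances $\tau^2+\delta_1$, $\tau^2+\delta_2$ and covariance $\rho$, where $\delta_1,\delta_2,\rho=O(\eps)$. Then, for fixed $d\ge0$ and large $p$,
\[
\EE[f(u)h(v)]=\sum_{k_1+k_2+k\le d}\frac{(\delta_1/2)^{k_1}(\delta_2/2)^{k_2}\rho^k}{k_1!\,k_2!\,k!}\,
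\EE[f^{(2k_1+k)}(\tau\xi)]\,\EE[h^{(2k_2+k)}(\tau\xi)]+O(\eps^{d+1}),
\]
and the expectations on the right are $O(1)$.
\end{Lemma}

\begin{proof}
The density $q$ of $(u,v)$ has Fourier transform $\exp\big(-\frac12(\tau^2+\delta_1)\omega_1^2-\frac12(\tau^2+\delta_2)\omega_2^2-\rho\,\omega_1\omega_2\big)$. Hence
\[
\partial_{\delta_1}q=\tfrac12\partial_u^2q,\qquad \partial_{\delta_2}q=\tfrac12\partial_v^2q,\qquad \partial_\rho q=\partial_u\partial_vq .
\]
For $(\delta_1,\delta_2,\rho)$ in a small fixed ball around the origin, the eigenvalues of the covariance stay in a compact subset of $(0,s^2)$. Each derivative of $q$ is a polynomial times $q$, and so is bounded there by a constant times $\varphi_s(u)\varphi_s(v)$. We may thus differentiate $\iint f(u)h(v)q\,du\,dv$ under the integral sign, and each derivative is $O(1)$ on the ball. At the origin $q=\varphi_\tau(u)\varphi_\tau(v)$, so
\[
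\partial_{\delta_1}^{k_1}\partial_{\delta_2}^{k_2}\partial_\rho^kq=2^{-k_1-k_2}\varphi_\tau^{(2k_1+k)}(u)\,\varphi_\tau^{(2k_2+k)}(v).
\]
Taylor's theorem and \eqref{eq:weak} finish the proof.
\end{proof}

For $\ell=0$, Lemma~\ref{lem:entries} follows from \eqref{eq:good} with $\gamma_0=0$. Suppose that it holds at layer $\ell-1$. The Gaussian pair in \eqref{eq:CK} is then as in Lemma~\ref{lem:price}, with $\tau=\tau_{\ell-1}$ and
\begin{equation}\label{eq:params}
\begin{gathered}
\delta_1=\alpha_{\ell-1,4}\eta_i+O(\eps^2),\qquad \delta_2=\alpha_{\ell-1,4}\eta_j+O(\eps^2),\\
\rho=[\K_{\CK,\ell-1}]_{ij}=\alpha_{\ell-1,1}g_{ij}+O(\eps^2).
\end{gathered}
\end{equation}
Taking $f=\sigma_\ell^2$, $h=1$ and $d=1$ gives
\[
[\K_{\CK,\ell}]_{ii}=\tau_\ell^2+\tfrac12\EE[(\sigma_\ell^2)''(\tau_{\ell-1}\xi)]\,\delta_1+O(\eps^2),
\]
which is \eqref{eq:diag}. Now take $f=h=\sigma_\ell$ and $d=2$. Centering means that $m_{\ell,0}=0$, which leaves
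\[
[\K_{\CK,\ell}]_{ij}=m_{\ell,1}^2\,\rho+\tfrac14m_{\ell,2}^2\,\delta_1\delta_2+\tfrac12m_{\ell,2}^2\,\rho^2+\tfrac12m_{\ell,1}m_{\ell,3}\,\rho(\delta_1+\delta_2)+O(\eps^3).
\]
Insert \eqref{eq:off} at layer $\ell-1$ in the first term, and \eqref{eq:params} in the other three. The result is \eqref{eq:off} at layer $\ell$, with the coefficients \eqref{eq:alpha} and $\gamma_\ell=m_{\ell,1}^2\gamma_{\ell-1}+\frac12m_{\ell,1}m_{\ell,3}\alpha_{\ell-1,1}\alpha_{\ell-1,4}$. All these coefficients are $O(1)$. \qed

\subsection{Proof of Theorem~\ref{theo:NTK}}

Work on the event of Lemma~\ref{lem:data}. We show by induction that $[\K_{\NTK,\ell}]_{ii}=\kappa_\ell^2+O(\eps)$, and that the off-diagonal entries have the form \eqref{eq:off} with coefficients $\beta_{\ell,1},\beta_{\ell,2},\beta_{\ell,3}$ and some scalar $\tilde\gamma_\ell=O(1)$. Both claims hold for $\ell=0$.

On the diagonal, Lemma~\ref{lem:price} with $f=(\sigma_\ell')^2$, $h=1$ and $d=0$ shows that the expectation in \eqref{eq:NTK} is $\dot\tau_\ell^2+O(\eps)$. This gives the recursion for $\kappa_\ell^2$.

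Off the diagonal, take $f=h=\sigma_\ell'$ and $d=1$. One integration by parts in \eqref{eq:weak} gives $\EE[f^{(k)}(\tau_{\ell-1}\xi)]=m_{\ell,k+1}$. So, by \eqref{eq:params},
\[
\EE[\sigma_\ell'(u)\sigma_\ell'(v)]=m_{\ell,1}^2+m_{\ell,2}^2\alpha_{\ell-1,1}g_{ij}+\tfrac12m_{\ell,1}m_{\ell,3}\alpha_{\ell-1,4}(\eta_i+\eta_j)+O(\eps^2).
\]
Since $[\K_{\NTK,\ell-1}]_{ij}=\beta_{\ell-1,1}g_{ij}+O(\eps^2)$, the recursion \eqref{eq:NTK} becomes
\begin{align*}
[\K_{\NTK,\ell}]_{ij}={}&[\K_{\CK,\ell}]_{ij}+m_{\ell,1}^2[\K_{\NTK,\ell-1}]_{ij}+m_{\ell,2}^2\alpha_{\ell-1,1}\beta_{\ell-1,1}\,g_{ij}^2\\
&+\tfrac12m_{\ell,1}m_{\ell,3}\alpha_{\ell-1,4}\beta_{\ell-1,1}\,g_{ij}(\eta_i+\eta_j)+O(\eps^3).
\end{align*}
This has the required form, with the coefficients \eqref{eq:beta}. Hence \eqref{eq:assemble} holds for $\K_{\NTK,\ell}$ with $\kappa_\ell,\beta_{\ell,k},\tilde\gamma_\ell$ in place of $\tau_\ell,\alpha_{\ell,k},\gamma_\ell$, and the norm bound follows as before.

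The signs of $\beta_{\ell,1},\beta_{\ell,2},\beta_{\ell,3}$ are clear from \eqref{eq:beta}. Finally, $\dot\tau_\ell^2\ge m_{\ell,1}^2$ gives $\beta_{\ell,0}\ge\alpha_{\ell,0}+m_{\ell,1}^2\beta_{\ell-1,0}$, and $\beta_{0,0}=0$. \qed

\subsection{Proof of Corollary~\ref{coro:conc}}

The law of the data enters only in Lemma~\ref{lem:data}. Its proof uses the independence of the columns, their means and covariances, and \eqref{eq:conc}. If $\sqrt p\,\x_i=\Phi_a(\z_i)$, then $\X$ is an $O(p^{-1/2})$-Lipschitz function of $(\z_1,\ldots,\z_n)$, so \eqref{eq:conc} again follows from Gaussian concentration. \qed

\end{document}
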